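# A Stable Koopman–Pitman–Darmois Theorem and the Limits of Sufficiency for Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a continuous statistic of dimension $k$ must lose, in the worst case, about a sample of $n>k$ points from a path-connected space. Every such statistic can be replaced by $k$ empirical means whose loss, on every continuous function, is at most $3(k+1)/(1-k/n)$ times as large. For $n\ge 2k$ this factor is optimal up to an absolute constant. Consequently, if the statistic determines the log-likelihood ratios of a family of positive continuous densities within $\delta$ on all samples, then the log-densities are uniformly within $3(k+1)\delta/(n-k)$ of those of an exponential family of order at most $k$.

We also determine which growth rates of the parametric Pollard dimension guarantee continuous $\varepsilon$-sufficient statistics of dimension independent of $n$. For convex classes of continuous functions into $[0,1]$, the rate $o(1/\varepsilon)$ does and the rate $O(1/\varepsilon)$ does not. Without convexity, no rate tending to infinity does.

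## 1 Introduction

Darmois [5], Koopman [12] and Pitman [14] showed that, under regularity conditions, only exponential families allow a sample to be reduced without loss to a fixed number of real values. These values can then be chosen to be empirical means.

Mendelson and Tishby [13] asked for a counterpart of this theorem in learning theory, where a small error is tolerated. For classes whose parametric Pollard dimension grows polynomially, they found polynomially many linear functionals which identify each member of the class up to $\varepsilon$ in $L_2$. Their functionals compress the values of the target function, and the decoder still needs the sample points. We take up their question in its classical form, where the sample is discarded and the statistic may be any continuous map.

We first fix notation. The space $\Omega$ is a path-connected topological space, and $C(\Omega)$ consists of all continuous real functions on it, bounded or not. For $x\in\Omega^n$ put
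$$\mathbb E_xf=\frac1n\sum_{i=1}^nf(x_i),\qquad \operatorname{osc}f=\sup f-\inf f .$$
A *$k$-dimensional statistic* is a continuous map $T:\Omega^n\to\mathbb R^k$ with $1\le k<n$. It need not be smooth or symmetric. We write
$$\kappa=1-k/n .$$

**Definition 1.1** *The loss of $T$ on $f\in C(\Omega)$ is*
$$L_T(f)=\sup\{|\mathbb E_xf-\mathbb E_yf| : T(x)=T(y)\}.$$
*For a class $\mathcal F$, set $L_T(\mathcal F)=\sup_{f\in\mathcal F}L_T(f)$, and call $T$ $\varepsilon$-sufficient if $L_T(\mathcal F)\le\varepsilon$. Let $D_{\mathcal F}(\varepsilon)$ be the least $k$ for which an $\varepsilon$-sufficient $k$-dimensional statistic exists for every $n>k$, or $\infty$ if there is no such $k$.*

The loss is a seminorm, possibly infinite, and $L_T(f)\le\operatorname{osc}f$.

**Definition 1.2** *Let $(p_\theta)$ be strictly positive continuous probability densities with respect to a $\sigma$-finite Borel measure on $\Omega$. We say that $T$ determines the likelihood within $\delta$ if $T(x)=T(y)$ implies, for all $\theta,\theta'$,*
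$$\Big|\log\prod_{i=1}^n\frac{p_\theta(x_i)}{p_{\theta'}(x_i)}-\log\prod_{i=1}^n\frac{p_\theta(y_i)}{p_{\theta'}(y_i)}\Big|\le\delta .$$

For $\delta=0$ this is the factorization criterion, required at every sample. Exceptional null sets cannot be allowed, since there is a continuous function $\mathbb R^n\to\mathbb R$ which is one-to-one off a null set [6].

There are two questions. Can an approximately sufficient statistic be replaced by empirical means? And does a small combinatorial dimension ensure that such a statistic exists?

When $\Omega=[0,1]$ there is a trivial statistic, which keeps $k$ observations and drops the others. Its loss is exactly $\kappa\operatorname{osc}f$. Our basic estimate says that every $(k+1)$-dimensional space of continuous functions contains a nonzero function on which a given statistic does no better.

This leads to an answer to the first question (Theorem 4.1). For every $T$ there is one space $\Phi\subset C(\Omega)$, of dimension at most $k$, such that
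$$\inf_{\varphi\in\Phi}\operatorname{osc}(f-\varphi)\le\frac{3(k+1)}{\kappa}\,L_T(f)\qquad\text{for all }f\in C(\Omega).$$
Applied to log-likelihood ratios, this is a stable Koopman–Pitman–Darmois theorem. It holds at any single sample size $n>k$, with no differentiability, no compactness and no assumption on the parameter set. Order statistics show that the factor $k+1$ is necessary.

The second question has a sharp threshold (Theorem 4.4). Consider convex classes of continuous functions into $[0,1]$. If the Pollard dimension is $o(1/\varepsilon)$, finitely many empirical means suffice for each $\varepsilon$. Yet there is such a class on $[0,1]$, with Pollard dimension at most $88/\varepsilon$, for which the trivial statistic is *exactly optimal for all $n$ and $k$*. Without convexity, this can happen with a Pollard dimension that tends to infinity arbitrarily slowly. So polynomial growth, which suffices in [13], no longer suffices once the sample points must also be compressed continuously.

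## 2 Theoretical Background

**Definition 2.1** *A finite set $A\subset\Omega$ is $\varepsilon$-shattered by $\mathcal F$ if there is a function $t:A\to\mathbb R$ such that, for each $\sigma\in\{-1,1\}^A$, some $f_\sigma\in\mathcal F$ satisfies $\sigma(z)(f_\sigma(z)-t(z))\ge\varepsilon/2$ for all $z\in A$. The parametric Pollard dimension $P_\varepsilon(\mathcal F)$ is the supremum of the sizes of such sets.*

Let $\Sigma^k$ be the boundary of the cube $[-1,1]^{k+1}$. Distances in $\mathbb R^m$ are taken in the maximum norm. We use the following two results.

**Theorem 2.2 (Borsuk–Ulam)** *For every continuous $g:\Sigma^k\to\mathbb R^k$ there is a point $u$ with $g(u)=g(-u)$.*

For a bounded operator $S$ between normed spaces, the approximation and Bernstein numbers are
$$a_k(S)=\inf_{\operatorname{rank}R\le k}\|S-R\|,\qquad b_k(S)=\sup_{\dim V=k+1}\ \inf_{0\ne v\in V}\frac{\|Sv\|}{\|v\|}.$$

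**Theorem 2.3 (Ullrich [17])** *For every such $S$ and every $k\ge0$, $\ a_k(S)\le e(k+1)\,b_k(S)$.*

The closest earlier result on sufficiency is due to Barndorff-Nielsen and Pedersen [1]. They treat exact sufficiency of a continuous statistic, for continuous densities when $k=1$ and for continuously differentiable densities when $k>1$. Hipp [9] treats measure-theoretic sufficiency of a locally Lipschitz statistic with $k=1$. Neither result allows an error.

Hayashi and Tan [8] count the bits needed for approximate sufficiency when the error is averaged over samples from the model. In that weaker sense, regular non-exponential families can be compressed too. Huggins, Adams and Broderick [10] build approximate statistics by approximating log-likelihoods from a finite-dimensional space. Theorem 4.1 bounds how much any continuous method can gain over the best approximation of this kind.

Theorem 2.2 is the standard source of lower bounds for continuous encodings of convex sets [7]. Siegel [15] applies it to nonlinear odd spheres, including one in a cube with all but $k$ coordinates extremal. It has also been applied to sum-pooling networks [16].

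Our difficulty is that the empirical measures of $n$ points do not form a convex set, and the maximizer of a function does not depend continuously on the function. We let each observation follow the maximizer, and arrange that different observations jump at different places. The shifted grids which achieve this come from Kolmogorov's superposition theorem [11]. Theorem 2.3 then turns the resulting estimate into an approximating subspace.

## 3 Estimates for the loss

The following is the basic estimate. Its proof is in Section 5.

**Theorem 3.1** *Let $(f_u)_{u\in\Sigma^k}$ be bounded continuous functions on $\Omega$, depending continuously on $u$ in the supremum norm, with $f_{-u}=-f_u$. For every $k$-dimensional statistic $T$ there is a point $u$ such that*
$$L_T(f_u)\ge\kappa\operatorname{osc}f_u .$$

The trivial statistic shows that $\kappa$ cannot be increased. For linear families, boundedness is not needed.

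**Corollary 3.2** *For every $k$-dimensional statistic $T$, each $(k+1)$-dimensional subspace $V\subset C(\Omega)$ contains a function $f\neq0$ with $L_T(f)\ge\kappa\operatorname{osc}f$.*

**Proof:** We may assume that $L_T$ is finite, and hence continuous, on $V$. Let $u\mapsto f_u$ be a linear isomorphism from $\mathbb R^{k+1}$ onto $V$. If $\Gamma$ is the image of a path, Theorem 3.1 applies to the restriction of $T$ to $\Gamma^n$. Thus the closed set
$$\{u\in\Sigma^k: L_T(f_u)\ge\kappa\operatorname{osc}(f_u|_\Gamma)\}$$
is nonempty. Finitely many paths are always covered by a single path, so these sets have the finite intersection property. A common point $u$ gives the required function, because any two points of $\Omega$ lie on a path. ∎

The estimate also shows that a finite Pollard dimension at every scale is necessary for $D_{\mathcal F}$ to be finite at every scale.

**Corollary 3.3** *If $\mathcal F$ consists of bounded continuous functions and $P_\gamma(\mathcal F)\ge k+2$, then $L_T(\mathcal F)\ge\kappa\gamma$ for every $k$-dimensional statistic. Hence $D_{\mathcal F}(\varepsilon)\ge P_\gamma(\mathcal F)-1$ whenever $\gamma>\varepsilon$.*

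**Proof:** Let $(f_\sigma)$ shatter $k+2$ points. For $u\in\Sigma^k$, apply to the coordinates of $(u,0)$ the increasing affine map which sends the smallest to $-1$ and the largest to $1$. The resulting vector $w(u)$ is odd and continuous in $u$.

Put $f_u=\frac12\mathbb E(f_\sigma-f_{-\sigma})$, where the signs $\sigma$ are independent with mean vector $w(u)$. Then $f_u\ge\gamma/2$ at one shattered point and $f_u\le-\gamma/2$ at another. Since $L_T(f_u)\le L_T(\mathcal F)$, Theorem 3.1 gives the first claim. The second follows on letting $n\to\infty$. ∎

## 4 Applications of the estimates

### 4.1 Empirical means and exponential families

**Theorem 4.1** *For every $k$-dimensional statistic $T$ there is a subspace $\Phi\subset C(\Omega)$ of dimension at most $k$ with the following property. For each $f\in C(\Omega)$ with $L_T(f)<\infty$, some $\varphi\in\Phi$ satisfies*
$$\operatorname{osc}(f-\varphi)\le\frac{3(k+1)}{\kappa}L_T(f).$$
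*In particular, if $\varphi_1,\dots,\varphi_k$ span $\Phi$, the statistic $x\mapsto(\mathbb E_x\varphi_1,\dots,\mathbb E_x\varphi_k)$ has loss at most $3(k+1)L_T(f)/\kappa$ on every $f\in C(\Omega)$.*

We need a version of Theorem 2.3 for seminorms.

**Lemma 4.2** *Let $L$ be a continuous seminorm on a Banach space $X$, and let $\beta>0$. Suppose that each $(k+1)$-dimensional subspace contains some $f\ne0$ with $\|f\|\le\beta L(f)$. Then there is a subspace $\Phi$ of dimension at most $k$ such that $\operatorname{dist}(f,\Phi)\le3(k+1)\beta L(f)$ for all $f\in X$.*

**Proof:** Put $C=3(k+1)\beta$. The hypothesis shows that $N=\ker L$ has dimension $j\le k$.

We first show that $\operatorname{dist}(f,N)$ is bounded by some multiple of $L(f)$. The identity from $X$ with the norm $L+\|\cdot\|/(2C)$ to $X$ with its own norm has $b_k\le\beta$. By Theorem 2.3 there is a bounded operator $R$ of finite rank with $\|f-Rf\|\le CL(f)+\|f\|/2$. Therefore
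$$\|f\|\le2\|Rf\|+2CL(f).\tag{4.1}$$
If no such multiple existed, there would be a bounded sequence $(f_i)$ with $\operatorname{dist}(f_i,N)=1$ and $L(f_i)\to0$. Pass to a subsequence along which $Rf_i$ converges. By (4.1) this subsequence is Cauchy. Its limit lies in $N$ and has distance $1$ from $N$, a contradiction.

Thus the identity $S$ from $(X/N,L)$ to $X/N$ with the quotient norm is bounded. A subspace of $X/N$ of dimension $k-j+1$ has a preimage of dimension $k+1$. The vector provided there by the hypothesis is not in $N$, so $b_{k-j}(S)\le\beta$. By Theorem 2.3, some operator of rank at most $k-j$ is within $C$ of $S$. Let $\Phi$ be the preimage of its range. ∎

**Proof of Theorem 4.1:** Fix $\omega_0\in\Omega$. Constants affect neither side of the inequality, so it suffices to consider
$$X=\{f\in C(\Omega): f(\omega_0)=0,\ L_T(f)<\infty\}.$$
The subspace $X_b$ of bounded members contains every bounded continuous function vanishing at $\omega_0$. It is therefore complete in the norm $\operatorname{osc}$.

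By Corollary 3.2, each $(k+1)$-dimensional subspace of $X$ contains some $f\neq0$ with $\operatorname{osc}f\le L_T(f)/\kappa$, and this $f$ belongs to $X_b$. Hence $X=X_b\oplus U$ with $\dim U\le k$. Choose a norm $|\cdot|$ on $U$ which dominates $L_T$. Put $C=3(k+1)/\kappa$ and define
$$\|b+v\|=\operatorname{osc}b+2C|v|\qquad(b\in X_b,\ v\in U).$$
This norm is complete and dominates $L_T$. Lemma 4.2, with $\beta=1/\kappa$, gives a subspace $\Phi$ with $\operatorname{dist}(f,\Phi)\le CL_T(f)$ on $X$.

Let $\varphi$ be a point of $\Phi$ nearest to $f$, and write $f-\varphi=b+v$. Then
$$\operatorname{osc}b+2C|v|=\operatorname{dist}(b+v,\Phi)\le\operatorname{osc}b+\operatorname{dist}(v,\Phi)\le\operatorname{osc}b+C|v|.$$
So $v=0$, and $\operatorname{osc}(f-\varphi)=\operatorname{dist}(f,\Phi)\le CL_T(f)$. The last assertion holds because the $k$ means have zero loss on $\Phi$. ∎

By an exponential family of order at most $k$ we mean a family of probability densities
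$$q_\theta=h\exp\Big(\sum_{j=1}^k\alpha_j(\theta)\varphi_j-\Lambda(\theta)\Big),$$
where $h>0$ and the $\varphi_j$ are continuous.

**Corollary 4.3** *Let $(p_\theta)$ be as in Definition 1.2.*

1. *Suppose that for one $n>k$ a $k$-dimensional statistic determines the likelihood within $\delta$. Then there is an exponential family $(q_\theta)$ of order at most $k$ with*
$$\sup_\theta\sup_\Omega\Big|\log\frac{p_\theta}{q_\theta}\Big|\le\rho:=\frac{3(k+1)\delta}{n-k}.$$
*The laws of $n$ observations under $p_\theta$ and $q_\theta$ are within $\rho\sqrt n/4$ in total variation.*
2. *If $(p_\theta)$ is not an exponential family of order at most $k$, there is a constant $c>0$, independent of $n$, such that no $k$-dimensional statistic determines the likelihood within less than $c(n-k)$.*

**Proof:** Fix $\theta_0$ and put $f_\theta=\log(p_\theta/p_{\theta_0})$, so that $L_T(f_\theta)\le\delta/n$. Let $\varphi$ be the approximation of $f_\theta$ given by Theorem 4.1. The function $p_{\theta_0}e^\varphi$ is within bounded factors of $p_\theta$, so it can be normalized to a density $q_\theta$.

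The function $r=\log(p_\theta/q_\theta)$ has oscillation at most $\rho$. Both densities integrate to one, so $\inf r\le0\le\sup r$, and therefore $|r|\le\rho$. By Hoeffding's lemma,
$$0=\log\mathbb E_{p_\theta}e^{-r}\le-\mathbb E_{p_\theta}r+\rho^2/8 .$$
The relative entropy for $n$ observations is thus at most $n\rho^2/8$. Pinsker's inequality finishes part 1.

For part 2, choose $k+1$ of the functions $f_\theta$ which are linearly independent modulo constants. By compactness of the unit sphere, there is a constant $c>0$ such that their combination with coefficient vector $a$ has oscillation at least $c\|a\|_1$. Its loss is at most $\|a\|_1\delta/n$. Corollary 3.2 gives $\delta/n\ge c\kappa$. ∎

So for a fixed family and a fixed $k$, the best error is either zero for all $n$ or grows at least linearly in $n$. The case $\delta=0$ is the exact theorem, without the differentiability assumed in [1].

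### 4.2 Examples

Divide $[0,1]$ into $k+1$ equal intervals. Let $r_j$ increase linearly from $0$ to $1$ on the $j$-th interval and be constant on either side of it. For $f_a=\sum_ja_jr_j$ we have $\operatorname{osc}f_a\ge\|a\|_\infty$.

**Lipschitz functions.** Let $\mathcal F$ be the class of $1$-Lipschitz functions from $[0,1]$ to $[0,1]$, the example considered in [13]. Up to an additive constant, $f_a$ belongs to $(k+1)\|a\|_\infty\mathcal F$. By Corollary 3.2, every $k$-dimensional statistic satisfies $L_T(\mathcal F)\ge\kappa/(k+1)$.

Conversely, interpolate $f\in\mathcal F$ linearly at the $k+1$ midpoints of the intervals, and extend the interpolant by constants. The error is at most $1/(2k+2)$. The interpolants span a $k$-dimensional space modulo constants, so $k$ means have loss at most $1/(k+1)$. Hence
$$D_{\mathcal F}(\varepsilon)=\lceil1/\varepsilon\rceil-1\qquad(0<\varepsilon<1),$$
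and empirical means attain this value.

**Monotone functions.** Let $\mathcal M$ be the class of continuous nondecreasing functions from $[0,1]$ to $[0,1]$. We claim that
$$\min_TL_T(\mathcal M)=\frac1n\Big\lfloor\frac n{k+1}\Big\rfloor.\tag{4.2}$$

Since $L_T(f_a)\le\|a\|_1L_T(\mathcal M)$, Corollary 3.2 gives $nL_T(\mathcal M)\ge(n-k)/(k+1)$. The left side is an integer, being a largest difference between the numbers of points of two samples in a half-line. Rounding up gives the lower bound.

For the upper bound, put $q=\lfloor n/(k+1)\rfloor+1$ and keep the order statistics of ranks $\min(jq,n)$ for $1\le j\le k$. Each of the $k+1$ gaps contains at most $q-1$ other observations. The increments of $f\in\mathcal M$ over the gaps sum to at most $1$, so the loss is at most $(q-1)/n$. This proves (4.2).

This example shows that Theorem 4.1 is sharp. Let $\Phi\subset C[0,1]$ be finite-dimensional, and let $g_i(t)=\min(it,1)$. The best approximations of the $g_i$ from $\Phi$ have oscillation at most $2$, so they are equicontinuous. Comparing values at $0$ and $1/i$ gives
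$$\inf_{\varphi\in\Phi}\operatorname{osc}(g_i-\varphi)\to1 .$$
By (4.2), the factor in Theorem 4.1 cannot be smaller than $k+1$. For $n\ge2k$ our factor is at most $6(k+1)$.

Likewise, take the densities proportional to $e^{\lambda f}$, $f\in\mathcal M$, for a fixed $\lambda>0$. The same order statistics determine the likelihood within $\delta=2\lambda n/(k+1)$. If an exponential family is uniformly within $\rho$ in log-density, then every $\lambda f$ is within $4\rho$, in oscillation, of one finite-dimensional space. This forces $\rho\ge\lambda/4=(k+1)\delta/(8n)$.

### 4.3 The threshold for the Pollard dimension

**Theorem 4.4**

1. *Let $\mathcal F$ be a convex class of continuous functions from $\Omega$ to $[0,1]$ with $\liminf_{\varepsilon\to0}\varepsilon P_\varepsilon(\mathcal F)=0$. For each $\varepsilon>0$ there are finitely many empirical means which are $\varepsilon$-sufficient at all sample sizes.*
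2. *There is a convex class $\mathcal F$ of continuous functions from $[0,1]$ to $[0,1]$ such that $P_\varepsilon(\mathcal F)\le88/\varepsilon$ for all $\varepsilon>0$, and*
$$\min_TL_T(\mathcal F)=1-k/n\qquad\text{for all }n>k\ge1.\tag{4.3}$$
*In particular, $D_{\mathcal F}(\varepsilon)=\infty$ for every $\varepsilon<1$.*
3. *Let $\psi\ge1$ be any function with $\psi(\varepsilon)\to\infty$ as $\varepsilon\to0$. There is a class $\mathcal G$ of continuous functions from $[0,1]$ to $[0,1]$, not required to be convex, which satisfies (4.3) and has $P_\varepsilon(\mathcal G)\le\psi(\varepsilon)$ for all $\varepsilon>0$.*

The class in part 2 may be multiplied by a small constant. It follows that a bound $P_\varepsilon\le\psi(\varepsilon)$ guarantees finiteness of every $D_{\mathcal F}(\varepsilon)$, for all convex classes as in part 1, if and only if $\liminf_{\varepsilon\to0}\varepsilon\psi(\varepsilon)=0$. Whenever it does, empirical means suffice.

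We prove part 1 here, by a Ramsey argument. Parts 2 and 3 are proved in Section 5.

**Proof of part 1:** If $\mathcal F$ is totally bounded in the supremum norm, the means of an $\varepsilon/2$-net are $\varepsilon$-sufficient. Suppose instead that it contains an infinite sequence with mutual distances greater than some $\gamma>0$. Fix $s$ and put $\eta=\gamma/(4s)$.

Given $\omega_1,\dots,\omega_{i-1}$, two members of the sequence agree within $\eta$ at all these points. Their difference $g_i$, taken in a suitable order, exceeds $\gamma$ at some point $\omega_i$. This defines $g_i$ and $\omega_i$ for every $i$. By Ramsey's theorem we may pass to $2s$ indices for which all the values $g_i(\omega_j)$ with $i<j$ lie in one interval of length $\eta$.

Put $h_i=g_{2i-1}-g_{2i}$ and $z_i=\omega_{2i-1}$. Then $h_i(z_i)\ge\gamma-\eta$, and $|h_i(z_j)|\le2\eta$ for $j\ne i$. By convexity, $h_i=2(v_i-w_i)$ with $v_i,w_i\in\mathcal F$. The functions
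$$f_\sigma=\frac1s\sum_{i=1}^s\Big(\frac{v_i+w_i}2+\frac{\sigma_ih_i}4\Big)$$
belong to $\mathcal F$. At $z_j$, the function $f_\sigma$ deviates from $\frac1{2s}\sum_i(v_i+w_i)$ in the direction $\sigma_j$ by at least $(\gamma-2s\eta)/(4s)=\gamma/(8s)$. Thus $P_{\gamma/(4s)}(\mathcal F)\ge s$ for all $s$. This gives $\liminf\varepsilon P_\varepsilon(\mathcal F)\ge\gamma/4$, a contradiction. ∎

**Remark 1** The same threshold applies to statistics of a labelled sample which must determine the empirical $L_2$ errors of the class. Put $\ell_f(\omega,y)=(f(\omega)-y)^2$ on $\Omega\times[0,1]$. If $\mathcal F$ is totally bounded, so is $\{\ell_f\}$. Conversely, $2f=\ell_f(\cdot,0)-\ell_f(\cdot,1)+1$. So an $\varepsilon$-sufficient statistic for $\{\ell_f\}$, evaluated with all labels $0$ and with all labels $1$, gives one of twice the dimension for $\mathcal F$.

## 5 Proofs of the estimates

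### 5.1 Proof of Theorem 3.1

Fix $\eta>0$. Choose $h$, the reciprocal of a positive integer, so that $\|f_u-f_v\|_\infty\le\eta$ whenever $|u-v|\le h$. For $1\le i\le n$ let
$$G_i=\Big\{t\in\mathbb R:\operatorname{dist}\Big(t,\frac{ih}{2n+1}+h\mathbb Z\Big)<\frac h{3(2n+1)}\Big\}.$$
The $2n$ sets $G_i$ and $-G_i$ are pairwise disjoint. They all miss $h\mathbb Z$, which contains $\pm1$.

Let $A_i$ be the set of points of $\Sigma^k$ with no coordinate in $G_i$. Each coordinate of $u\in\Sigma^k$ lies in at most one of the $2n$ sets, and a coordinate equal to $\pm1$ lies in none. Consequently, for every $u$,
$$\text{at most $k$ of the $2n$ conditions }\ u\in A_i,\ \ -u\in A_i\ \text{ fail}.\tag{5.1}$$

Each $A_i$ is a finite union of disjoint closed cells of diameter at most $h$. In each cell $K$ choose a point $c$, and choose $\omega_K\in\Omega$ with $f_c(\omega_K)\ge\sup f_c-\eta$. Then $f_u(\omega_K)\ge\sup f_u-3\eta$ for all $u\in K$.

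Let $\pi:[0,1]\to\Omega$ be a path through all the points $\omega_K$. By Tietze's theorem there is a continuous $t_i:\Sigma^k\to[0,1]$ with $\pi(t_i(u))=\omega_K$ on each cell $K$ of $A_i$. Put $x_i=\pi\circ t_i$ and $x=(x_1,\dots,x_n)$. By Theorem 2.2, some $u$ satisfies $T(x(u))=T(x(-u))$.

For this $u$ consider the $2n$ numbers
$$d_i=\sup f_u-f_u(x_i(u)),\qquad d_i'=f_u(x_i(-u))-\inf f_u .$$
All of them lie between $0$ and $\operatorname{osc}f_u$. If $u\in A_i$ then $d_i\le3\eta$. If $-u\in A_i$ then $d_i'\le3\eta$, because $f_{-u}=-f_u$. By (5.1),
$$nL_T(f_u)\ge n\operatorname{osc}f_u-\sum_{i=1}^n(d_i+d_i')\ge(n-k)\operatorname{osc}f_u-6n\eta .$$
The function $u\mapsto L_T(f_u)-\kappa\operatorname{osc}f_u$ is continuous on $\Sigma^k$. Its maximum is at least $-6\eta$ for every $\eta>0$, and so is nonnegative. ∎

### 5.2 The classes of Theorem 4.4

We spread the geometry of a sphere over a very large number of scales. A finite set looks like a hierarchy of isolated clusters at most scales, which keeps the Pollard dimension small. The topology of the sphere is unaffected.

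**The construction.** A dyadic cube of level $j$ in $\mathbb R^m$ is a set $2^{-j}(z+[0,1)^m)$ with $z\in\mathbb Z^m$. Write $aQ$ for the half-open cube concentric with $Q$ and $a$ times as wide. If $Q'$ is a child of $Q$, then $3Q'\subset2Q$.

For each $m\ge2$ fix an integer $J=J_m\ge30\cdot18^m$, and let $Z_m=2^{-J}\mathbb Z^m\cap[-1,1]^m$. For each cube $Q$ of level $J$ with lower corner in $Z_m$, let $Q_j$ be its ancestor of level $j$, and put
$$f_Q=\frac1J\sum_{j=1}^J\mathbf 1_{3Q_j}.$$
This function is constant on cubes of level $J$. Its value at any point of $[-1,1]^m$ is therefore its value at the point of $Z_m$ obtained by rounding down.

Regard $f_Q$ as a function on the disjoint union $Z$ of all the blocks $Z_m$, equal to zero outside its own block. Assign to the points $z\in Z$ tent functions $\tau_z$ of height one on $[0,1]$, with disjoint supports. Identify $f_Q$ with the continuous function $\sum_zf_Q(z)\tau_z$, a finite sum. Let $\mathcal G$ be the class of all these functions, and let $\mathcal F$ be its convex hull.

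The points of a shattered set in $[0,1]$ lie under distinct tents. Moving them to the peaks does not decrease the margins. So the Pollard dimensions of both classes can be bounded by working on $Z$.

**Proof of (4.3).** Take $m=k+1$. Let $(\lambda_Q)$ be a continuous partition of unity on $\Sigma^k$ subordinate to the interiors of the cubes $2Q$. Put $g_u=\sum_Q\lambda_Q(u)f_Q$.

If $\lambda_Q(u)>0$, then every $3Q_j$ contains $u$. It has diameter at most $3/2$, so it does not contain $-u$. Hence $g_u(u)=1$ and $g_u(-u)=0$.

The odd family $f_u=(g_u-g_{-u})/2$ therefore has $\operatorname{osc}f_u\ge1$. Also $L_T(f_u)\le L_T(\mathcal F)=L_T(\mathcal G)$. Theorem 3.1 gives $L_T(\mathcal F)\ge\kappa$, and the trivial statistic attains this value. ∎

The bound on $P_\varepsilon(\mathcal F)$ rests on the next lemma. The count of crowded cubes in its proof is of the kind used for well-separated pair decompositions [3].

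**Lemma 5.1** *Let $A\subset Z_m$ have $s$ points. There is a subspace $E\subset\mathbb R^A$ of dimension at most $3s/4$ such that every $f_Q|_A$ is within $\ell_1$-distance $11$ of $E$.*

**Proof:** Call a family of subsets of $A$ laminar if any two members are nested or disjoint. For such a family, $A$ can be ordered so that every member is an interval. The indicators of the initial segments whose lengths are multiples of $4$ span a space of dimension at most $s/4$. The indicator of every interval is within $\ell_1$-distance $6$ of this space. We use this observation twice.

*Dyadic cubes.* Their traces on $A$ are laminar. Let $E_1$ be the corresponding space. For each dyadic cube $R$, the set $3R$ is a disjoint union of $3^m$ dyadic cubes. Hence there is a vector $e_R\in E_1$ with
$$\|\mathbf 1_{3R\cap A}-e_R\|_1\le6\cdot3^m.\tag{5.2}$$

*Clusters.* Call a nonempty set $B\subset A$ a cluster if $\operatorname{dist}(B,A\setminus B)>\operatorname{diam}B$. Clusters are laminar. Indeed, if $B,B'$ were clusters with points $x\in B\cap B'$, $y\in B\setminus B'$ and $z\in B'\setminus B$, we would get both $|x-y|<|x-z|$ and $|x-z|<|x-y|$. Let $E_2$ be the corresponding space.

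Call a dyadic cube $R$ of side $\ell$ *crowded* if $5R\cap A$ has diameter at least $\ell/2$. We have
$$R\text{ not crowded and }2R\cap A\ne\emptyset\quad\Longrightarrow\quad3R\cap A\text{ is a cluster}.\tag{5.3}$$
To see this, note that all points of $5R\cap A$ are then at distance less than $\ell/2$ from a point of $2R$, so they lie in $3R$. The remaining points of $A$ are at distance at least $\ell$ from them.

*There are at most $5\cdot6^ms$ crowded cubes.* Order $A$ as $z_1,\dots,z_s$, always choosing next a point farthest from those already chosen. Let $\rho_i$ be the distance of $z_i$ from its predecessors, with $\rho_1=\infty$. The sequence $(\rho_i)$ is nonincreasing.

Let $R$ be crowded, of side $\ell$. Every point of $A$ is at distance less than $\ell/4$ from some $z_i$ with $\rho_i\ge\ell/4$. Applying this to two points of $5R\cap A$ at distance at least $\ell/2$, we find two distinct such $z_i$ in $6R$. The later one satisfies $\ell/4\le\rho_i\le6\ell$. For a given $i$, this allows at most five values of $\ell$. For each of these, $6^m$ cubes satisfy $z_i\in6R$. The count follows.

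*Sums over crowded cubes.* The cubes $Q_j$ in the construction form a finite forest under inclusion. Attach to each node $R$ the vector
$$w_R=\begin{cases}(\mathbf 1_{3R\cap A}-e_R)/J&\text{if $R$ is crowded,}\\0&\text{otherwise,}\end{cases}$$
and call $\|w_R\|_1$ its weight. By (5.2), the total weight is at most $30\cdot18^ms/J\le s$. Let $W_R$ be the sum of these vectors over $R$ and its ancestors.

Suppose some downward path has weight greater than $4$. Select a deepest node $R$ at which such a path starts, and delete it together with its descendants. Each node $R'$ deleted in this step satisfies $\|W_{R'}-W_R\|_1\le4$. Repeat until no such path remains. The surviving nodes satisfy $\|W_{R'}\|_1\le4$.

Each step removes weight greater than $4$, so at most $s/4$ nodes are selected. Let $E_3$ be the span of their vectors $W_R$. Then every $W_{R'}$ is within distance $4$ of $E_3$.

*Conclusion.* Put $E=E_1+E_2+E_3$. Given $Q$, let $j^*$ be the largest $j$ for which $3Q_j$ meets $A$. If there is none, then $f_Q|_A=0$. For $j<j^*$, the cube $2Q_j\supset3Q_{j+1}$ meets $A$. Split the nonzero terms of $f_Q|_A=J^{-1}\sum_j\mathbf 1_{3Q_j\cap A}$ into three groups.

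- The terms with $j<j^*$ and $Q_j$ not crowded come from clusters, by (5.3). Their sum is within $6$ of $E_2$.
- The terms with $j<j^*$ and $Q_j$ crowded sum to $W_{Q_{j^*-1}}$ modulo $E_1$, or to zero if $j^*=1$. Their sum is within $4$ of $E_1+E_3$.
- The term $j=j^*$ is within $6\cdot3^m/J\le1$ of $E_1$.

The three errors add up to at most $11$. ∎

**Proof of Theorem 4.4, part 2:** Let $A\subset Z$ be $\varepsilon$-shattered by $\mathcal F$, with $|A|=s$. Apply Lemma 5.1 in each block and let $E$ be the direct sum of the resulting spaces. Then $\dim E\le3s/4$. By convexity, every $f\in\mathcal F$ is within $\ell_1$-distance $11$ of $E$ on $A$.

As in the Beck–Fiala argument [2], take an extreme point $a$ of $E^\perp\cap[-1,1]^A$. At least $\dim E^\perp\ge s/4$ of its coordinates are $\pm1$. Moreover, $|\langle f,a\rangle|\le11$ for all $f\in\mathcal F$. If $\sigma$ is a sign pattern of $a$, shattering gives
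$$\varepsilon s/4\le\varepsilon\|a\|_1\le\langle f_\sigma-f_{-\sigma},a\rangle\le22 .$$
Thus $s\le88/\varepsilon$. Equation (4.3) was proved above. ∎

**Proof of Theorem 4.4, part 3:** Let $A\subset Z$ be $\varepsilon$-shattered by $\mathcal G$, with $|A|=s$. The functions are nonnegative, so the one realizing the all-plus pattern is positive throughout $A$. Hence $A$ lies in one block $Z_m$.

For $z\in A$ and a threshold $t$, the condition $f_Q(z)>t$ is either independent of $Q$, or equivalent to $Q\subset3R$ for one dyadic cube $R\ni z$. Any $s$ axis-parallel cubes produce at most $(2s+1)^m$ membership patterns. Thus $2^s\le(2s+1)^m$, and so $s\le s_m$ for a number $s_m$ which does not depend on $J_m$.

We next show that $s\le1$ if $\varepsilon J\ge4$. Suppose that $z,z'$ are shattered, with thresholds $t/J\le t'/J$. Nonnegativity gives $t\ge2$. Put $j=\lceil t+2\rceil$. The pattern $(+,+)$ places both points in some $3Q_j$, so $|z-z'|<3\cdot2^{-j}$. The pattern $(-,+)$ gives a cube $Q'$ with
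$$z'\in3Q'_j\qquad\text{and}\qquad Jf_{Q'}(z)\le t-2\le j-4 .$$
But then $z\in9Q'_j\subset3Q'_{j-2}$, so $Jf_{Q'}(z)\ge j-2$. This is a contradiction.

Finally, choose each $J_m$ so large that $\psi(\varepsilon)\ge s_m$ for all $\varepsilon<4/J_m$. Then $P_\varepsilon(\mathcal G)\le\psi(\varepsilon)$ for every $\varepsilon$, and (4.3) holds as before. ∎

**Remark 2** We do not know whether $\sup_\varepsilon P_\varepsilon(\mathcal F)<\infty$ forces $D_{\mathcal F}(\varepsilon)<\infty$ for nonconvex classes. This is close to the comparison between spherical dimension and VC dimension raised in [4].
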